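# Single-Observation Coverage with Gaussian Processes: A Sharp Threshold for Variance Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** GreedyCover certifies a Gaussian process (GP) variance target by choosing sensing locations so that, at every evaluation point, a single observation already meets the target. Jakkala et al. recently showed that its logarithmic approximation ratio for the number of locations is optimal. Their hard instances, however, become trivial under a vanishing relaxation of the target. We determine how much relaxation removes the logarithm, for arbitrary kernels with unit prior variance and arbitrary candidate sets.

Let $a$ be the correlation required by the original target and $b<a$ the correlation required by the relaxed one. We identify a threshold $\Phi(a)$, defined by a one-dimensional moment problem. For fixed $b<\Phi(a)$, a deterministic polynomial-time algorithm achieves a constant ratio. For fixed $b>\Phi(a)$, no polynomial-time algorithm achieves ratio $(\ln N)^{1-\epsilon}$ on $N$ evaluation points, unless NP has randomized quasi-polynomial algorithms. The threshold equals $a^3$ exactly when $a\ge 1/2$, equals $(3a-1)/4$ on $[7/17,1/2]$, and is $a^{O(1)}e^{-\pi/(4a)}$ as $a\to0$.

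## I. Introduction

### Motivation: Certified Monitoring

A robot that maps an environmental field should be able to certify the uncertainty of its map. GreedyCover [2] does this by declaring an evaluation point covered when one observation alone brings its GP posterior variance down to a target. It solves the resulting Set Cover instance greedily, within a factor $1+\ln N$ of the smallest cover, and then routes the robot through the chosen locations.

### Shortcomings of the Existing Lower Bound

Jakkala et al. [1] proved that this factor is asymptotically optimal by realizing every set system with a non-stationary kernel. With $M$ candidate locations, their construction has prior variance $M$ at the evaluation points and target $M-0.2$. After a relative increase of order $1/M$ in the target, no measurement is needed at all. Their experiments instead fix the target at 85% of the maximum prior variance.

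### Research Gap: Fixed Targets and Fixed Tolerances

Suppose the target is a fixed fraction of the prior variance, and the user will accept a weaker certificate in exchange for fewer sensors. How much weaker must it be before the logarithm disappears?

### Key Contributions

All results concern single-observation certificates, unit prior variance, and the number of sensing locations as the cost.

- **The Threshold:** We define a curve $\Phi(a)>0$, evaluate it for $a\ge7/17$, and find its exponential rate as $a\to0$ (Theorem 1).
- **A Constant Ratio Below It:** For every kernel and $b<\Phi(a)$, our algorithm SpreadCover has ratio $O((\Phi(a)-b)^{-6})$ (Theorem 2). GreedyCover stays logarithmic under every fixed relaxation (Proposition 1).
- **Nearly Logarithmic Hardness Above It:** For $b>\Phi(a)$ and general kernels, the best polynomial-time ratio is $(\ln N)^{1-o(1)}$, unless NP has randomized quasi-polynomial algorithms. The corresponding integrality gap holds unconditionally (Theorem 3).

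## II. Related Work

### A. Planning with Uncertainty Guarantees

The coverage formulation is from [2], and its hardness for an exact target is from [1], via Set Cover [3]. Suryan and Tokekar [4] and Dutta et al. [5] study variance guarantees for stationary kernels in the plane, where packing arguments are available.

### B. Covering with a Relaxed Radius

Relaxing the target enlarges the covering radius in the metric $\arccos|k(\cdot,\cdot)|$. The $k$-supplier algorithm of Hochbaum and Shmoys [6] triples this radius, which gives a nontrivial certificate only for $a>\sqrt3/2$. With no extra centers, the best radius factor for Euclidean $k$-supplier lies between $\sqrt7$ [7] and $1+\sqrt3$ [8].

Hypergraph vertex cover [9] embeds with correlation $D^{-1/2}$ when edges have size $D$. For fixed $a$, this gives only constant hardness. Cohen-Addad, Karthik and Lee [10] proposed Johnson graphs as a source of coverage instances that embed with a fixed gap. Guruswami and Sandeep [11] studied the minimization version. Our hard instances are compressed relatives of these.

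### C. Techniques

Averaging product kernels to suppress higher odd powers is an idea of Drury [12] and Méla [13] from harmonic analysis. The qualitative decay $e^{-\Theta(1/a)}$ of our moment problem goes back to Méla.

Our algorithm uses Maurey's sampling lemma [14] and a minimum-norm potential of the kind familiar from margin and coreset arguments. Our lifting lemma uses conditioning to remove correlations, as in [15], and is in the spirit of containers for simple hypergraphs [16]. Replacing a hypercube by a Reed–Muller structure follows the short code [17].

**Research Gap:** For fixed $0<b<a<1$, we know of no published superconstant lower bound. We also know of no published constant-ratio algorithm for general kernels when $a$ is small.

## III. Preliminaries: Gaussian Processes

**Prior:** The field is a GP whose kernel satisfies $k(x,x)=1$, and observations have noise variance $\sigma_n^2$. On a finite set of locations, $k(x,x')=\langle\phi(x),\phi(x')\rangle$ for unit vectors $\phi(x)$.

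Conversely, any unit vectors assigned to finitely many points of the plane extend to a continuous kernel with unit variance. Interpolate them with disjointly supported bump functions, as in [1], and restore the norm with one extra coordinate. It therefore suffices to construct positive semidefinite matrices with unit diagonal.

**Posterior:** One observation at $c$ gives

$$\sigma^2_{\rm post}(x\mid c)=1-\frac{k(c,x)^2}{1+\sigma_n^2}. \tag{1}$$

Further observations cannot increase this value.

**Maurey Sampling:** Let $v$ be the mean of a finitely supported random vector of norm at most $B$. One can choose support vectors $u_1,\dots,u_p$, with repetition, whose average is within $B/\sqrt p$ of $v$. Choose each $u_i$ to minimize $\|\sum_{j\le i}(u_j-v)\|^2$. A random choice would increase this quantity by at most $B^2$ in expectation, so the best choice does too. The procedure uses only inner products.

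## IV. Problem: Coverage with a Relaxed Variance Target

### A. System Setup

The input consists of $M$ candidate locations $\mathcal C$, $N$ evaluation points $\mathcal V$, and their rational kernel matrix. Fix a target $\sigma^2_{\rm tar}$ and a relaxed target $\sigma^2_{\rm rel}$, and put

$$a=\sqrt{(1-\sigma^2_{\rm tar})(1+\sigma_n^2)},\qquad b=\sqrt{(1-\sigma^2_{\rm rel})(1+\sigma_n^2)}.$$

We assume $0<b<a<1$. A candidate $c$ *$a$-covers* $x$ if $|k(c,x)|\ge a$. By (1), this is the coverage relation of [1], [2]. An *$a$-cover* is a set of candidates that $a$-covers all of $\mathcal V$. We assume one exists, and write $\mathrm{OPT}$ for its minimum size.

For $U\subseteq\mathcal V$, let

$$\mathrm{LP}(U)=\min\Big\{\sum_c w_c:\ w\ge0,\ \sum_{c:\,|k(c,x)|\ge a}w_c\ge1\ \text{ for all }x\in U\Big\}.$$

Then $\mathrm{LP}(\mathcal V)\le\mathrm{OPT}$.

### B. Problem Statement

An algorithm has *ratio $\alpha$* if it returns a $b$-cover of size at most $\alpha\cdot\mathrm{OPT}$. Its output certifies posterior variance at most $\sigma^2_{\rm rel}$ on $\mathcal V$. GreedyCover has ratio at most $1+\ln N$. We ask for which pairs $(a,b)$ a constant ratio is achievable in polynomial time.

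## V. Relaxation Threshold: An Odd-Moment Problem

For a random variable $s\in[-1,1]$, let $\beta(s)=\sup_{t=3,5,7,\dots}|\mathbb E s^t|$. Define

$$\Phi(a)=\inf\{\beta(s):\ \mathbb Es\ge a\}. \tag{2}$$

The variable $s$ has two roles. In the algorithm, it is the spectrum of a signed random walk between sensors and evaluation points. In the lower bound, it defines a kernel $\mathbb E s^{d}$ of a Hamming distance $d$, which is large at distance one and small at every other odd distance.

**Theorem 1 (Shape of the Threshold).**

1. *For $1/2\le a<1$, $\Phi(a)=a^3$. For $0<a<1/2$, $0<\Phi(a)<a^3$.*
2. *For $7/17\le a\le1/2$, $\Phi(a)=(3a-1)/4$.*
3. *There are absolute constants $c_1,c_2>0$ such that, for all sufficiently small $a$,*
$$c_1a^2e^{-\pi/(4a)}\le\Phi(a)\le c_2\,a\,e^{-\pi/(4a)}.$$

All proofs are in the Appendix. In terms of variance, the threshold lies at

$$\sigma^2_{\rm crit}=1-\frac{\Phi(a)^2}{1+\sigma_n^2}.$$

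| $\sigma^2_{\rm tar}$ | $\sigma_n^2$ | $a$ | $\sigma^2_{\rm crit}$ |
|---|---|---|---|
| 0.10 | $\to0$ | 0.316 ≤ √0.9 ≈ 0.949 | 0.271 |
| 0.50 | $\to0$ | 0.707 | 0.875 |
| 0.85 | 0.25 | 0.433 | $\approx0.9955$ |
| 0.99 | $\to0$ | 0.100 | $>1-2\cdot10^{-8}$ |

*Table I. Critical relaxed targets. The first row has $a=\sqrt{0.9}$. The third row combines the target used in the experiments of [1] with the noise level used in its hardness proof. The last row follows from (5) in the Appendix with $\lambda=9.98$.*

## VI. Optimization Method: SpreadCover

### A. Theoretical Foundations

Giving GreedyCover the relaxed target does not help, because Johnson's example for greedy Set Cover [18] survives any fixed relaxation.

**Proposition 1 (GreedyCover Under Relaxation).** *For all $0<b<a<1$, there are instances with $N$ arbitrarily large and $\mathrm{OPT}\le2$ on which GreedyCover, run at level $b$, selects at least $\log_2N-2$ locations.*

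SpreadCover instead measures progress by the LP value of the points that are not yet $b$-covered. It works in phases. A phase starts with the uncovered set $U$, an optimal fractional cover $w$ of $U$, and $L=\mathrm{LP}(U)\ge1$. Both $w$ and $L$ stay fixed during the phase while $U$ shrinks.

For $x\in U$, set $e(c,x)=0$ if $|k(c,x)|<a$, and otherwise set

$$e(c,x)=\frac{\operatorname{sign}k(c,x)}{\sum_{c':\,|k(c',x)|\ge a}w_{c'}}.$$

Then $|e(c,x)|\le1$ and $\sum_cw_c|e(c,x)|=1$. Hence

$$m_x=\sum_cw_c\,e(c,x)\,\phi(c)$$

is a signed average of the sensors that serve $x$.

A probability distribution $\nu$ on $U$ has the *profile* $\xi_\nu$, which we measure in the Hilbert norm $\|\cdot\|_*$:

$$\xi_\nu(c)=\sum_x\nu(x)\,e(c,x)\,\phi(x),\qquad \|\xi\|_*^2=L\sum_cw_c\|\xi(c)\|^2.$$

For a multiset $R$, $\xi_R$ denotes the profile of its empirical distribution. Call $\nu$ *spread* if each candidate $a$-covers $\nu$-mass at most $2/L$. By LP duality, $U$ supports a spread distribution if and only if $\mathrm{LP}(U)\ge L/2$.

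### B. Optimization Algorithm

Let $\Delta=\Phi(a)-b>0$, $J=\lceil9/\Delta^2\rceil$, and $\eta=J^{-1/2}\le\Delta/3$.

**Algorithm 1: SpreadCover**

1. Set $S\leftarrow\emptyset$ and $U\leftarrow\mathcal V$.
2. While $U\ne\emptyset$, start a phase by computing $w$ and $L$. Repeat the following *round* as long as $U$ supports a spread distribution:
   - (a) Find a spread distribution $\nu$ on $U$ that minimizes $\|\xi_\nu\|_*$.
   - (b) Choose a multiset $R$ of $\lceil JL\rceil$ points of $U$ with $\|\xi_R-\xi_\nu\|_*\le\eta$.
   - (c) For each $x\in R$, choose $J$ signed candidate vectors $\pm\phi(c)$ whose average is within $\eta$ of $m_x$. Add these candidates to $S$.
   - (d) Remove from $U$ every point that $S$ now $b$-covers.
3. Return $S$.

Step (a) is a convex quadratic program, solvable in polynomial time [19]. Steps (b) and (c) are Maurey sampling. For (b), note that the profile of a single point has norm at most $\sqrt L$.

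### C. Approximation Guarantees

**Lemma 1 (Separation of Profiles).** *Suppose a round uses the distribution $\nu$. Then every distribution $\nu'$ on the points left uncovered by that round satisfies $\|\xi_\nu-\xi_{\nu'}\|_*\ge\eta$.*

Each round therefore raises the minimum squared norm by a fixed amount, and a phase has only $O(J)$ rounds.

**Theorem 2 (Constant Ratio Below the Threshold).** *Fix $0<b<\Phi(a)$. For every kernel with unit prior variance, SpreadCover runs in deterministic polynomial time and returns a $b$-cover with*

$$|S|\le20J^3\,\mathrm{LP}(\mathcal V)=O\big((\Phi(a)-b)^{-6}\big)\cdot\mathrm{OPT}.$$

## VII. Hardness of Approximation

The reduction has three steps. We start from a hard hypergraph with small edges, lift it to a point–line incidence structure, and realize that structure with a kernel.

### A. A Hard Hypergraph

Write $\tau(\mathcal H)$ for the minimum number of vertices that meet every edge of a hypergraph $\mathcal H$. The next lemma is a pairwise independent version of the biased long-code construction [9]. We prove it because we need its parameters to grow.

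**Lemma 2 (Small Edges).** *Let $q\ge2$ be a power of two. A 3SAT formula with $n_0$ clauses can be mapped to a hypergraph $\mathcal H$ with $m=n_0^{O(\log q)}$ vertices and edges of size $O(q\log q)$, in time $m^{O(q\log q)}$. If the formula is satisfiable, then $\tau(\mathcal H)\le m/q$. Otherwise $\tau(\mathcal H)>m/8$.*

### B. Lifting to Points and Lines

A *$(D,n)$-grid* is a finite set $X$ with $D\ge2$ partitions, called *directions*, into *lines* of $n$ points each. Lines of different directions must share at most one point. Each direction has $\Lambda=|X|/n$ lines.

Given a hypergraph $\mathcal H$ on $\{1,\dots,m\}$, label the lines independently and uniformly from $\{0,1,\dots,m\}$. The *lifted instance* is defined as follows.

- The candidates are the lines with nonzero labels.
- The evaluation points are the points whose $D$ line labels include all vertices of some edge of $\mathcal H$.

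Let $\tau_{\rm lift}$ be the least number of candidate lines whose union contains all evaluation points.

**Lemma 3 (Lifting).** *Suppose the edges of $\mathcal H$ are nonempty and have size at most $D/2$, and $n\ge(D(m+1))^{20D}$. With probability at least $4/5$,*

$$\frac1{64}\cdot\frac{D\Lambda\,\tau(\mathcal H)}{m+1}\le\tau_{\rm lift}\le10\cdot\frac{D\Lambda\,\tau(\mathcal H)}{m+1}.$$

### C. Realizing the Grid with a Kernel

The axis-parallel grid has $n^D$ points, which would give hardness only about $\sqrt{\ln N}$. The next lemma reduces the exponent from $D$ to a power of $\log D$.

**Lemma 4 (Kernel Embedding).** *Fix $\Phi(a)<b<a$. There is a constant $r$ such that, for all powers of two $D,n\ge2$, some $(D,n)$-grid has*

$$\ln|X|\le(1+\log_2D)^r\ln n$$

*and carries a rational positive semidefinite kernel on its points and lines, with unit diagonal, such that*

$$k(\ell,x)\ge a\ \text{ if }x\in\ell,\qquad |k(\ell,x)|<b\ \text{ if }x\notin\ell.$$

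*The grid and the kernel can be constructed in time polynomial in $|X|$.*

### D. The Lower Bound

**Theorem 3 (Nearly Logarithmic Hardness Above the Threshold).** *Fix $\Phi(a)<b<a$. There is a constant $C=C(a,b)$ such that the following hold over general kernels with unit prior variance.*

1. *No polynomial-time algorithm has constant ratio, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*
2. *For every $\epsilon\in(0,1)$, none has ratio $O((\ln N)^{1-\epsilon})$, unless NP has randomized quasi-polynomial algorithms.*
3. *None has ratio $O(\ln N/(\ln\ln N)^C)$, unless the randomized Exponential Time Hypothesis fails.*
4. *Unconditionally, there are instances with $N$ arbitrarily large in which every $b$-cover has size at least $\mathrm{LP}(\mathcal V)\cdot\ln N/(\ln\ln N)^C$.*

The exponential decay of the threshold does not depend on negative covariances. In Lemma 4, point–point and line–line covariances are nonnegative. Hence $(k+b)/(1+b)$ is entrywise nonnegative, and it separates the levels $a$ and $2b$. Theorem 3 therefore holds for nonnegative kernels at every relaxed level between $2\Phi(a)$ and $a$.

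## VIII. Key Findings and Conclusion

### A. The Reach of the Logarithmic Barrier

> For single-observation certificates over general unit-variance kernels, every fixed relaxed target above $\sigma^2_{\rm crit}$ admits a constant ratio. Every fixed relaxed target below it leaves the ratio nearly logarithmic, under the assumptions of Theorem 3.

The barrier of [1] is thus much more robust than its original proof suggests. At an 85% target with noise variance $1/4$, it persists even if the planner need only certify 99.5%.

### B. Scope and Open Cases

The lower bound uses the freedom, present in [1], to exclude evaluation points from the candidate set. If $\mathcal V\subseteq\mathcal C$, a constant ratio is easy for all $b<a^2$. A maximal subset of $\mathcal V$ with pairwise $|k|<b$ is a $b$-cover. If one candidate $a$-covers $T$ of its members, summing their signed vectors gives $T^2a^2\le T+T^2b$, so $T\le1/(a^2-b)$.

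We do not address path length, or lower bounds for certificates that combine several observations. The constant in Theorem 2 is large, and we make no claim about practical performance. The boundary case $b=\Phi(a)$, a closed form for $\Phi$ below $7/17$, and the removal of the $\ln\ln N$ factors remain open.

## Appendix: Proofs

### A. Proof of Theorem 1

*Closed forms.* For $u\ge1/2$ and $s\in[-1,1]$,

$$s^3-(3u^2s-2u^3)=(s-u)^2(s+2u)\ge0. \tag{3}$$

If $a\ge1/2$ and $\mathbb Es\ge a$, taking $u=a$ gives $\mathbb Es^3\ge a^3$. The constant $s=a$ attains $\beta(s)=a^3$.

Taking $u=1/2$ gives $\Phi(a)\ge(3a-1)/4$. For $a\le1/2$, let $s=-1$ with probability $p=(1-2a)/3$, and $s=1/2$ otherwise. Its mean is $a$, and its higher odd moments decrease from $(3a-1)/4$ to $-p$. Since $p\le(3a-1)/4$ exactly when $a\ge7/17$, part 2 follows.

For $a<1/2$, put a small mass $p$ at $-1$ and the rest at $(a+p)/(1-p)$. The mean is $a$. The third moment is $(a+p)^3/(1-p)^2-p$, whose derivative at $p=0$ is $(a+1)^2(2a-1)<0$. The higher odd moments lie between the third moment and $-p$. Hence $\Phi(a)<a^3$.

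*Lower bound.* Let $\lambda=(1+a)/(a(1-a))$ and $Q(z)=\sin(\lambda\operatorname{artanh}z)$. On the open unit disc, $|\operatorname{Im}\operatorname{artanh}z|<\pi/4$. By Cauchy's estimate, every Taylor coefficient of $Q$ has modulus at most $e^{\pi\lambda/4}$. Moreover, $Q$ is odd, $Q'(0)=\lambda$, and $Q\le1$ on $(-1,1)$. If $\mathbb Es\ge a$, then

$$1\ge\mathbb E\,Q((1-a)s)\ge\lambda(1-a)a-\beta(s)e^{\pi\lambda/4}\sum_{t\ge0}(1-a)^t=1+a-\frac{\beta(s)e^{\pi\lambda/4}}a.$$

Thus, for every $a\in(0,1)$,

$$\Phi(a)\ge a^2\exp\Big(-\frac{\pi}{4a}-\frac{\pi}{2(1-a)}\Big)>0. \tag{4}$$

*Upper bound.* We use the interpolation formula behind Bernstein's inequality [20], with a remainder term. For $\lambda>0$, put $u_j=\pi(j+\frac12)/\lambda$. Let $s=(-1)^j\tanh u_j$ with probability $8/(\pi^2(2j+1)^2)$, for $j\ge0$.

For odd $t$, integrate $\tanh^t(u)/(u^2\cos\lambda u)$ around the strip $|\operatorname{Im}u|\le\pi/4$, on which $|\tanh u|\le1$. The residue at zero is $\mathbf 1[t=1]$. The residues at the points $\pm u_j$ sum to $-\lambda\,\mathbb Es^t$. Vertical sides placed at large multiples of $\pi/\lambda$ contribute $o(1)$.

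On each horizontal side, $|\cos\lambda u|\ge\sinh(\pi\lambda/4)$ and $\int|u|^{-2}\,|du|=4$. Therefore

$$\Big|\mathbb Es^t-\frac{\mathbf 1[t=1]}\lambda\Big|\le\frac4{\pi\lambda\sinh(\pi\lambda/4)}. \tag{5}$$

Take $\lambda=1/a-1$, so that $1/\lambda\ge a+a^2$. The right side of (5) is $O(ae^{-\pi/(4a)})$, which is below $a^2$ for small $a$. Hence $\mathbb Es\ge a$ and $\beta(s)=O(ae^{-\pi/(4a)})$. ∎

### B. Proof of Proposition 1

Use $k(p,p')=a^{\|p-p'\|^2}$ on $\mathbb R^{h+1}$, with orthonormal basis $e_0,\dots,e_h$. Write $b=a^\varrho$, where $\varrho>1$, and let $\mu^2=\varrho-1/4$. The candidates are $\pm\mu e_0$ and $e_t/2$ for $1\le t\le h$. For each $t$ and each sign, place $2^t$ evaluation points sufficiently close to $\pm\mu e_0+e_t/2$.

The two candidates $\pm\mu e_0$ form an $a$-cover. At level $b$, each of them covers exactly the points of its own sign, and $e_t/2$ covers exactly the points of index $t$. When indices $1,\dots,t$ remain, $e_t/2$ gains $2^{t+1}$ points, while each of $\pm\mu e_0$ gains $2^{t+1}-2$. GreedyCover therefore selects $h$ locations, and $N<2^{h+2}$. ∎

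### C. Proof of Lemma 1

*A signed walk.* Let $\nu_R$ be the empirical distribution of $R$. Form a bipartite graph between evaluation points and candidates, with signed edge weights

$$\omega(c,x)=\omega(x,c)=\nu_R(x)\,w_c\,e(c,x).$$

Let $\deg v=\sum_{v'}|\omega(v,v')|$, and discard vertices of degree zero. Then $\deg x=\nu_R(x)$, and the degrees on each side sum to one. For vector-valued functions on the vertices, define

$$(PG)(v)=\frac1{\deg v}\sum_{v'}\omega(v,v')G(v'),\qquad (G,G')=\frac12\sum_v\deg v\,\langle G(v),G'(v)\rangle.$$

The operator $P$ is self-adjoint. Its absolute row sums are one, so its spectrum lies in $[-1,1]$. Since $(\phi,\phi)=1$, the spectral theorem gives a random variable $s\in[-1,1]$ with $\mathbb Es^t=(\phi,P^t\phi)$ for all $t$. In particular,

$$\mathbb Es=\sum_{c,x}|\omega(c,x)|\,|k(c,x)|\ge a.$$

By (2), $\beta(s)\ge\Phi(a)$.

*Higher odd moments.* Fix an odd $t\ge3$. Put $g(c)=(P^{t-1}\phi)(c)$, with $g(c)=0$ at discarded candidates. The operator $P^t$ is self-adjoint and exchanges the two sides, so both sides contribute equally to $(\phi,P^t\phi)$. Hence

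$$\mathbb Es^t=\sum_x\nu_R(x)\langle\phi(x),(P^t\phi)(x)\rangle=\sum_cw_c\langle\xi_R(c),g(c)\rangle. \tag{6}$$

We have $(P\phi)(x)=m_x$, and $t-2$ is odd. So each $g(c)$ is a combination of $\{m_x:x\in R\}$ whose coefficients have absolute sum at most one. In particular, $\|g(c)\|\le1$.

*Uncovered points.* If $x'$ survives the round, step (c) gives $|\langle\phi(x'),m_x\rangle|\le b+\eta$ for all $x\in R$. The same bound then holds for $|\langle\phi(x'),g(c)\rangle|$. Since $\sum_cw_c|e(c,x')|=1$,

$$\Big|\sum_cw_c\langle\xi_{\nu'}(c),g(c)\rangle\Big|\le b+\eta. \tag{7}$$

Cauchy–Schwarz and $\sum_cw_c=L$ give $\sum_cw_c\|\xi(c)\|\le\|\xi\|_*$ for every $\xi$. Combining this with (6) and (7), and taking the supremum over $t$,

$$\Phi(a)\le b+\eta+\|\xi_R-\xi_{\nu'}\|_*\le b+2\eta+\|\xi_\nu-\xi_{\nu'}\|_*.$$

The lemma follows because $\Phi(a)-b\ge3\eta$. ∎

### D. Proof of Theorem 2

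Let $\nu$ and $\nu'$ be the distributions used in consecutive rounds of one phase. Both are feasible in the earlier round, where $\xi_\nu$ is the minimum-norm point of a convex set. Thus $\langle\xi_\nu,\xi_{\nu'}-\xi_\nu\rangle_*\ge0$, and Lemma 1 gives

$$\|\xi_{\nu'}\|_*^2\ge\|\xi_\nu\|_*^2+\|\xi_{\nu'}-\xi_\nu\|_*^2\ge\|\xi_\nu\|_*^2+1/J.$$

A spread distribution has $\|\xi_\nu(c)\|\le2/L$ for every $c$, so $\|\xi_\nu\|_*^2\le4$. A phase therefore has at most $4J+1\le5J$ rounds. Each round adds at most $J\lceil JL\rceil\le2J^2L$ candidates, so the phase adds at most $10J^3L$.

When a phase ends, $\mathrm{LP}(U)<L/2$. A nonempty set has LP value at least one, so there are at most $1+\log_2N$ phases. Their costs sum to at most $20J^3\,\mathrm{LP}(\mathcal V)$. ∎

### E. Proof of Lemma 2

We use the standard consequence of the PCP theorem and parallel repetition [21], [22] (see also [3]). For $0<\delta\le1/2$, a formula can be mapped in time $n_0^{O(\log(1/\delta))}$ to a system of binary constraints on a biregular bipartite graph, over an alphabet $\Sigma$ of size $\delta^{-O(1)}$. If the formula is satisfiable, some labeling satisfies every constraint. Otherwise no labeling satisfies more than a $\delta$ fraction.

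Duplicating vertices equalizes the two sides without changing the optimum, so we may assume the graph is regular. Take $\delta=1/(200q^2)$.

*Construction.* Affine maps over a field of characteristic two give an indexed family $\mathcal A$ of $q^{O(1)}$ subsets of $\Sigma$ with the following property. For uniform $A\in\mathcal A$, the events $\{\alpha\in A\}$ have probability $1/q$ and are pairwise independent.

The vertices of $\mathcal H$ are the pairs $(u,A)$, where $u$ is a graph vertex and $A\in\mathcal A$. Let $t=\lceil2q\ln(2|\Sigma|)\rceil$. For each constraint $(u,v)$, include the edge

$$\{(u,A_1),\dots,(u,A_t),(v,A'_1),\dots,(v,A'_t)\}$$

whenever every satisfying pair $(\alpha,\alpha')$ has $\alpha\in\bigcup_iA_i$ or $\alpha'\in\bigcup_iA'_i$.

*Completeness.* Given a satisfying labeling, take the pairs $(u,A)$ in which $A$ contains the label of $u$. These $m/q$ vertices meet every edge.

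*Soundness.* Let $W$ be a vertex cover with $|W|\le m/8$, and put $\mathcal A_u=\{A:(u,A)\notin W\}$. Call $u$ *light* if $|\mathcal A_u|\ge|\mathcal A|/2$. At least three quarters of the graph vertices are light. By regularity, at least half the constraints have two light endpoints.

For light $u$, let $\Sigma_u$ be the set of labels that lie in less than a $1/(2q)$ fraction of $\mathcal A_u$. For uniform $A\in\mathcal A$, the variable $|A\cap\Sigma_u|$ has mean $\mu=|\Sigma_u|/q$ and variance at most $\mu$. Its conditional mean on $\mathcal A_u$ is at most $\mu/2$, so its variance is at least $\mu^2/8$. Hence $|\Sigma_u|\le8q$.

Since $|\Sigma|(1-1/(2q))^t<1$, some $t$ members of $\mathcal A_u$ cover $\Sigma\setminus\Sigma_u$. Every constraint $(u,v)$ with light endpoints must therefore have a satisfying pair in $\Sigma_u\times\Sigma_v$, since otherwise $W$ would miss an edge. Labeling each light $u$ uniformly from $\Sigma_u$, when that set is nonempty, satisfies an expected fraction at least $1/(128q^2)>\delta$. So the formula is satisfiable. ∎

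### F. Proof of Lemma 3

Write $\tau=\tau(\mathcal H)$ and $\bar m=m+1$. The case $\tau=0$ is trivial, so assume $\tau\ge1$. Put $K=D\bar m\ge4$.

The lines whose labels lie in a fixed minimum vertex cover contain all evaluation points. Their expected number is $D\Lambda\tau/\bar m$. By Markov's inequality, the upper bound fails with probability at most $1/10$.

Suppose the lower bound fails with probability at least $1/10$. From now on, condition the labeling $z$ on that failure. Let $S=S(z)$ be a minimum cover, and set

$$Y_\ell=(z_\ell,\mathbf 1[\ell\in S]).$$

Each $Y_\ell$ has entropy at most $\ln(2\bar m)\le\bar m$.

*Random conditioning.* Independently of $z$, form a set $T$ by including each line independently with probability $\rho=K^{-6}$, and choose a uniform point $x\in X$. Given $(T,Y_T,x)$, let $\mathsf P$ be the joint law of $Y$ on the $D$ lines through $x$. Let $p_1,\dots,p_D$ be its marginals. We bound the expectations of three nonnegative quantities.

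*Selection probability.* A fixed line contains $x$ with probability $1/\Lambda$. Hence

$$\mathbb E\sum_jp_j(\text{selected})=\frac{\mathbb E|S|}\Lambda\le\frac{D\tau}{64\bar m}. \tag{8}$$

*Bias of the labels.* The conditioned labeling has entropy $\mathrm H(z)\ge D\Lambda\ln\bar m-\ln10$. For fixed $T$,

$$\sum_\ell\mathrm H(z_\ell\mid Y_T)\ge\mathrm H(z)-\mathrm H(Y_T)\ge\mathrm H(z)-|T|\bar m.$$

Also $\Lambda\ge n$, because a line meets $n$ distinct lines of any other direction. Therefore

$$\mathbb E\sum_j\mathrm{KL}(p_j^{\rm label}\,\|\,\text{uniform})\le\frac{\ln10}\Lambda+\rho K\le2K^{-5}. \tag{9}$$

*Dependence between the lines.* Fix a line $\ell$, and let $F(T)=\mathrm H(Y_\ell\mid Y_T)\in[0,\bar m]$. For $x\in\ell$, let $B_x$ consist of the other $D-1$ lines through $x$. These $n$ sets are disjoint. So $Z=|\{x\in\ell:B_x\subseteq T\}|$ is binomial with parameters $n$ and $\rho'=\rho^{D-1}$.

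The set $T\cup B_x$ has the law of $T$ conditioned on containing $B_x$. Consequently,

$$
\begin{aligned}
\frac1n\sum_{x\in\ell}\mathbb E_T\,\mathrm I(Y_\ell;Y_{B_x}\mid Y_T)
&=\frac1n\sum_{x\in\ell}\mathbb E_T[F(T)-F(T\cup B_x)]\\
&=\mathbb E_T\Big[F(T)\Big(1-\frac Z{n\rho'}\Big)\Big]\le\frac{\bar m}{\sqrt{n\rho'}}.
\end{aligned}
$$

By the chain rule, the divergence of a joint law from the product of its marginals is at most the sum, over coordinates, of the mutual information between that coordinate and all the others. Thus

$$\mathbb E\,\mathrm{KL}(\mathsf P\,\|\,p_1\otimes\dots\otimes p_D)\le\frac K{\sqrt{n\rho'}}\le K^{-6D}. \tag{10}$$

*Fixing the conditioning.* By Markov's inequality, there is a value of $(T,Y_T,x)$ at which each of the three quantities is at most four times its bound in (8)–(10). Fix such a value. Pinsker's inequality gives two facts.

- Every label has $p_j$-probability at least $1/\bar m-2K^{-5/2}\ge1/(2\bar m)$.
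- The total variation distance between $\mathsf P$ and $\bigotimes_jp_j$ is at most $\sqrt2K^{-3D}<(4\bar m)^{-D}$.

*An uncovered point.* Call a vertex $v$ *blocked* in direction $j$ if $p_j(v,\text{selected})\ge1/(4\bar m)$. Otherwise $p_j(v,\text{unselected})\ge1/(4\bar m)$. There are at most $D\tau/4$ blocked pairs, so fewer than $\tau$ vertices are blocked in more than $D/2$ directions.

Some edge of $\mathcal H$ avoids all these vertices. It has at most $D/2$ vertices, so they can be assigned greedily to distinct directions in which they are not blocked. Assign label $0$ to the remaining directions, and recall that a line labeled $0$ is never selected.

The event that the lines through $x$ carry these labels and are all unselected has probability at least $(4\bar m)^{-D}$ under $\bigotimes_jp_j$. It therefore has positive probability under $\mathsf P$. On this event, $x$ is an evaluation point that $S$ does not cover, a contradiction. ∎

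### G. Proof of Lemma 4

*Choice of $s$.* Since $b>\Phi(a)$, some $s$ has $\mathbb Es\ge a$ and $\beta(s)<b$. Mixing in a small mass at $1$ makes $\mathbb Es>a$.

We may assume that $s$ takes finitely many rational values with rational probabilities. Indeed, the mass of $\{1-\zeta<|s|<1\}$ tends to zero with $\zeta$, and the powers $s^t$ are uniformly equicontinuous on $|s|\le1-\zeta$. So all moments can be approximated simultaneously while keeping the values $\pm1$ fixed. Choose a rational $\delta>0$ with $(1-\delta)\mathbb Es\ge a$.

*The grid.* Index the directions by $\mathbb F_2^l$, where $l=\log_2D$. Let $\mathcal Q$ be the space of polynomial functions $\mathbb F_2^l\to\mathbb F_2$ of degree at most $r$. Its dimension is at most $(l+1)^r$. Let $\Gamma$ be an $\mathbb F_2$-vector space with $n$ elements, and let $X$ be the set of linear maps $\mathcal Q\to\Gamma$.

The line through $x$ in direction $j$ consists of the $n$ maps

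$$p\mapsto x(p)+p(j)\gamma,\qquad\gamma\in\Gamma.$$

For $j\ne j'$, some affine $p$ has $p(j)=1$ and $p(j')=0$. Hence lines of different directions share at most one point.

*Hamming representations.* For a linear map $h:\mathbb F_2^l\to\mathbb F_2^r$ and $v\in\mathbb F_2^r$, let $p_{h,v}\in\mathcal Q$ be the indicator of $h^{-1}(v)$. Represent a point $x$ by the set

$$\{(v,x(p_{h,v})):v\in\mathbb F_2^r\}.$$

Represent a line $\ell$ of direction $j$ by the set of any $x'\in\ell$, with the element indexed by $v=h(j)$ removed. This does not depend on the choice of $x'$.

Let $d_h$ be the size of the symmetric difference of two representations. It is even for two points or two lines, while

$$d_h(\ell,x)=1+2\,\big|\{v\ne h(j):(x-x')(p_{h,v})\ne0\}\big|. \tag{11}$$

*The kernel.* There are $D^r$ maps $h$. With $h$ uniform and independent of $s$, define

$$k=\Big(1-\frac\delta{D^r}\Big)^{\sum_hd_h}\cdot\mathbb E_{h,s}\big[s^{d_h}\big].$$

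For $|\theta|\le1$, the kernel $\theta^{d_h}$ is a product, over binary coordinates, of the positive semidefinite kernel $\begin{pmatrix}1&\theta\\\theta&1\end{pmatrix}$. Products and mixtures preserve positive semidefiniteness. So $k$ is positive semidefinite and rational, with unit diagonal. Since $D\le|X|$, it is computable in time polynomial in $|X|$.

If $x\in\ell$, then $d_h(\ell,x)=1$ for every $h$, and $k(\ell,x)\ge(1-\delta)\mathbb Es\ge a$.

*Non-incident pairs.* Let $x\notin\ell$. Choose $x'\in\ell$ that agrees with $x$ on the constant polynomial $1$. Let $u:\mathcal Q\to\mathbb F_2$ be a nonzero coordinate of $x-x'$. Let $t$ be the least degree of a polynomial on which $u$ is nonzero, so that $1\le t\le r$.

On linear forms, define $\Omega(h_1,\dots,h_t)=u(h_1\cdots h_t)$. This is a nonzero multilinear form. It is alternating, because a repeated factor lowers the degree of the product.

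The forms $h_1$ with $\Omega(h_1,\cdot)\equiv0$ make up a subspace of codimension at least $t$. Indeed, this subspace meets trivially the span of any tuple on which $\Omega$ is nonzero. By induction, $\Omega$ is nonzero on a random tuple with probability at least $\prod_{i=1}^t(1-2^{-i})>1/4$.

The coordinates of $h$ contain $\lfloor r/t\rfloor$ disjoint, independent tuples. So with probability at least $1-(3/4)^{\lfloor r/t\rfloor}$, $\Omega$ is nonzero on one of them. Assume this event, and put $G(v)=u(p_{h,v})$. For every polynomial $p$ on $\mathbb F_2^r$,

$$\sum_vG(v)p(v)=u(p\circ h).$$

Thus $G$ is nonzero and orthogonal to all polynomials of degree less than $t$. Its support has at least $t+1$ elements, since otherwise a product of at most $t-1$ affine functions would isolate one of them. By (11), $d_h(\ell,x)\ge2t+1$.

It follows that $\Pr_h[d_h(\ell,x)=1]\le(3/4)^{\lfloor r/t\rfloor}$ and $\mathbb E_hd_h(\ell,x)\ge t/2$. Every $d_h(\ell,x)$ is odd, so

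$$|k(\ell,x)|\le\beta(s)+(3/4)^{\lfloor r/t\rfloor}e^{-\delta t/2}.$$

As $r\to\infty$, the last term tends to zero uniformly in $t$: use its first factor for $t\le\sqrt r$ and its second otherwise. A sufficiently large $r=r(a,b)$ gives $|k(\ell,x)|<b$. ∎

### H. Proof of Theorem 3

Apply Lemma 2 with parameter $q$. Choose a power of two $D=\Theta(q\log q)$ that is at least twice the maximum edge size. Let $n$ be the least power of two allowed by Lemma 3. Lift $\mathcal H$ to the grid of Lemma 4, and restrict the kernel to the candidates and evaluation points.

Both $a$-coverage and $b$-coverage now coincide with incidence. The construction takes time polynomial in $|X|$, we have $N\le|X|$, and

$$\ln|X|=O\big(q(\log q)^{r+2}\log n_0\big).$$

Put $B=D\Lambda m/(m+1)$. With probability at least $4/5$, a satisfiable formula gives $\mathrm{OPT}\le10B/q$. With the same probability, an unsatisfiable formula gives an instance in which every $b$-cover is larger than $B/512$. An algorithm whose ratio on these instances is at most $q/5120$ therefore decides 3SAT with bounded error.

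1. Take $q$ to be a large constant. The reduction runs in polynomial time.
2. Take $q=\Theta((\log n_0)^{2/\epsilon})$. The reduction runs in quasi-polynomial time, and $(\ln|X|)^{1-\epsilon}\le q^{(1-\epsilon)(1+\epsilon/2)+o(1)}=o(q)$.
3. Take $q=\Theta(\sqrt{n_0})$ and $C=r+4$. The reduction runs in time $2^{o(n_0)}$, and $\ln|X|/(\ln\ln|X|)^C=o(q)$.

For part 4, let $\mathcal H$ consist of all $(D/2)$-subsets of $D$ vertices, so that $\tau(\mathcal H)=D/2+1$. Take $n$ as above. Every evaluation point of the lift lies on at least $D/2$ candidate lines. Giving each candidate weight $2/D$ shows that $\mathrm{LP}(\mathcal V)\le2\Lambda$.

By Lemma 3, some labeling has $\tau_{\rm lift}\ge D\Lambda/128$, so the gap is at least $D/256$. Moreover, $N\ge\tau_{\rm lift}$ tends to infinity with $D$, and $\ln N=O(D(\log D)^{r+1})$. For large $D$, the gap therefore exceeds $\ln N/(\ln\ln N)^C$. ∎
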